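# A short convergence proof for Radau IIA discrete adjoints of hybrid systems with sliding modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pytlak and Suski studied the discrete adjoint equations of the three-stage Radau IIA scheme for the index 2 differential-algebraic equations (DAEs) of sliding motion. Their main result is that the discrete adjoint variables and reduced gradients converge with order 2. We derive it from one elementary linear estimate, applied once forwards and once backwards in time, without using any convergence theorem for DAEs. For smooth data, piecewise constant controls and quasi-uniform meshes containing the control breakpoints, we obtain order 3 for the differential adjoint variable and the gradient, and order 2 for the algebraic adjoint variable. These orders persist across a transversal entry into the sliding mode, provided that the control is continuous there and the entry time is located with error $O(h^4)$. The jump of the discrete adjoint variable then also converges with order 3.

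## 1. Introduction

We consider the hybrid trajectory analyzed in [10]. On $[t_0,\tau]$ the state satisfies the ordinary differential equations (ODEs)

$$x'=f^1(x,u).\tag{1.1}$$

At the time $\tau$ it meets the surface $g(x)=0$ transversally, and on $[\tau,t_f]$ it slides according to

$$x'=f^2(x,z,u)=f_F(x,u)+B(x)z,\qquad 0=g(x),\tag{1.2}$$

where $B=g_x^T$. The control takes a constant value $u^n$ on each of finitely many intervals $I_n$. The quantity of interest is the gradient of $\phi(x(t_f))$ with respect to these values.

We recall the adjoint equations from [8], with the signs of [10, Section 2], and write $\lambda,\mu$ for the variables called $\lambda_f,\lambda_g$ in [10]. On the sliding arc,

$$-\lambda'=(f^2_x)^T\lambda+g_x^T\mu,\qquad 0=B^T\lambda.\tag{1.3}$$

The terminal value and a multiplier $\nu$ are determined by

$$\lambda(t_f)=\phi_x^T+g_x^T\nu,\qquad B^T\lambda(t_f)=0,\tag{1.4}$$

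with all functions evaluated at $x(t_f)$. At the switching time,

$$\lambda(\tau^-)=\lambda(\tau^+)-\pi g_x^T(x(\tau)),\qquad 
\pi=\frac{\lambda(\tau^+)^T(f^1_--f^2_+)}{g_x(x(\tau))f^1_-},\tag{1.5}$$

where $f^1_-=x'(\tau^-)$ and $f^2_+=x'(\tau^+)$. Before $\tau$ we have $-\lambda'=(f^1_x)^T\lambda$. With $f$ denoting the active right-hand side, the reduced gradient is

$$G_n=\int_{I_n}f_u^T(x(t),u^n)\lambda(t)\,dt.\tag{1.6}$$

The main result of [10], given there in (2.128)–(2.131) and Table 1, is that for the three-stage Radau IIA scheme the discrete counterparts of $\lambda$, $\mu$ and $G_n$ have errors $O(h^2)$. Section 3 of [10] carries this across the jump. The proof compares a chain of nominal and perturbed schemes. It relies on five results of Hairer, Lubich and Roche [3], which concern perturbations, local errors, convergence of $x$, convergence of $z$, and superconvergence.

We replace the chain and the five results by Lemma 2.2. Once the algebraic variables are multiplied by the step size, the linearized state equations and the discrete adjoint equations have the same form, and one step of either is a projection up to terms of order $h$. The lemma draws stability from this fact. Beyond it, the error analysis needs only Taylor's formula, the exactness of the Radau quadrature and the contraction principle. The fifth order of the state at mesh points, which [10] quotes from [3], is neither used nor reproved.

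The tools are classical. The change of adjoint variables is due to Hager [2] and is also used in [9, 10]; see [11] for a survey. Splitting index 2 errors by a projector is the method of [3] and [4, Chapter VII]; see also [1]. The passage from linear stability to a nonlinear scheme by contraction follows Keller [5]. Our contribution is the reduction of the whole analysis to one linear estimate, together with the higher orders that follow. Related convergence results are known for the implicit Euler discretization of index 2 control problems [6], and for sensitivities of a different discretization of Filippov systems [7].

Section 2 treats a single arc. Section 3 treats the jump and completes the proof for the trajectory (1.1)–(1.2).

## 2. Convergence of discrete adjoint variables and reduced gradients

As in [10], we work with the more general system

$$x'=f(x,z,u)=f^0(x,u)+B(x)z,\qquad 0=g(x),\qquad t\in[t_0,t_f],\tag{2.1}$$

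where $z$ and $g$ have the same dimension and $B$ need not equal $g_x^T$. Dimension zero is allowed and gives ODEs. The adjoint equations are (1.3) with $f$ in place of $f^2$. We fix the number of stages $s\ge2$ and make two assumptions.

**(H1)** Near the trajectory, $f^0,B\in C^{s+1}$, $g\in C^{s+2}$, $\phi\in C^2$, and $g_xB$ is invertible.

**(H2)** The mesh $t_0<\dots<t_K=t_f$ contains the endpoints of the intervals $I_n$. Its steps satisfy $h_k=t_{k+1}-t_k\le h$, and $Kh\le C_0$ for a fixed $C_0$.

The number of derivatives is left implicit in [10], where the use of fifth order convergence presupposes smooth data. Assumption (H2) covers the constant and the quasi-uniform steps, $\eta h\le h_k\le h$, considered there. It also allows some arbitrarily short steps. All $O(\cdot)$ terms are uniform in the indices and the mesh.

Differentiating the constraints expresses $z$ through $(x,u)$, and $\mu$ linearly through $\lambda$. Hence $x\in C^{s+2}$, $\lambda\in C^{s+1}$ and $\mu\in C^s$ on each $I_n$. The functions $z$ and $\mu$ may jump with the control, so their values at the ends of a step are understood as limits from inside that step.

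### 2.1. The scheme and its adjoint

Let $0<c_1<\dots<c_s=1$ be the Radau nodes and $\ell_j$ their Lagrange polynomials. Put

$$a_{ij}=\int_0^{c_i}\ell_j,\qquad b_j=a_{sj},\qquad \bar a_{ij}=\frac{b_ja_{ji}}{b_i}.$$

We use three standard facts [4, Section IV.5]: the matrix $(a_{ij})$ is invertible, $b_j>0$, and the quadrature $(b_j,c_j)$ is exact for polynomials of degree at most $2s-2$. Sums over $i$ or $j$ run from $1$ to $s$.

Let $t_{ki}=t_k+c_ih_k$, let $u_k$ be the control on step $k$, and write $f_{ki}=f(x_{ki},z_{ki},u_k)$. The Radau IIA scheme is

$$x_{ki}-x_k-h_k\sum_ja_{ij}f_{kj}=0,\qquad -g(x_{ki})=0,\qquad x_{k+1}-x_k-h_k\sum_jb_jf_{kj}=0.\tag{2.2}$$

We abbreviate it as $F(X_{k+1},X_k,u_k,h_k)=0$, where $X_{k+1}$ collects the stages and $x_{k+1}$. The discrete adjoint equations and the discrete reduced gradient are defined by

$$F_{X^+}^TR_k=\Lambda_{k+1},\qquad \Lambda_k=-F_X^TR_k,\qquad G_n^h=-\sum_{k:\,(t_k,t_{k+1})\subset I_n}F_u^TR_k.\tag{2.3}$$

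Since $F$ depends on $X_k$ only through $x_k$, we have $\Lambda_k=(0,\dots,0,\lambda_k)$. We take $\Lambda_K$ of the same form.

By (2.3), the last block of $R_k$ is $\lambda_{k+1}$. Write its other blocks as $h_kb_ir_{ki}$ and $h_kb_i\mu_{ki}$, in the order of (2.2), and define $\lambda_{ki}=\lambda_{k+1}+h_k\sum_j\bar a_{ij}r_{kj}$. Collecting the coefficients of $f_{ki}$ gives

$$R_k^TF=\lambda_{k+1}^T(x_{k+1}-x_k)+h_k\sum_ib_i\Big[r_{ki}^T(x_{ki}-x_k)-\lambda_{ki}^Tf_{ki}-\mu_{ki}^Tg(x_{ki})\Big].\tag{2.4}$$

Differentiate this identity with respect to $x_{ki}$, $z_{ki}$, $x_k$ and $u_k$, keeping $R_k$ fixed. Then (2.3) becomes

$$\begin{aligned}
\lambda_{ki}&=\lambda_{k+1}+h_k\sum_j\bar a_{ij}r_{kj},&\qquad r_{ki}&=f_x^T(x_{ki},z_{ki},u_k)\lambda_{ki}+g_x^T(x_{ki})\mu_{ki},\\
\lambda_k&=\lambda_{k+1}+h_k\sum_jb_jr_{kj},& 0&=B^T(x_{ki})\lambda_{ki},
\end{aligned}\tag{2.5}$$

and

$$G_n^h=\sum_{k:\,(t_k,t_{k+1})\subset I_n}h_k\sum_ib_if_u^T(x_{ki},u^n)\lambda_{ki}.\tag{2.6}$$

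Thus (2.5) is the Runge–Kutta scheme $(\bar a_{ij},b_i,1-c_i)$ applied backwards to (1.3), with the Jacobians evaluated at the computed stages. This scheme is Radau IA. Indeed, its defining conditions $\sum_ib_i(1-c_i)^{m-1}\bar a_{ij}=b_j\int_0^{c_j}(1-t)^{m-1}dt$, $1\le m\le s$, follow at once from the definition of $a_{ji}$.

We need two properties of $\bar a_{ij}$. First, define $\bar\gamma_i$ by $\sum_i\bar\gamma_i\bar a_{ij}=b_j$. Since $\bar a_{is}=b_s$ for every $i$, the equation with $j=s$ gives

$$\sum_i\bar\gamma_i=1.\tag{2.7}$$

The Runge–Kutta update of the algebraic adjoint variable [10, (2.22)] therefore reads $\mu_k=\sum_i\bar\gamma_i\mu_{ki}$.

Second, for a polynomial $q$ of degree at most $s-2$, two applications of the quadrature give

$$\sum_j\bar a_{ij}q(c_j)=\frac1{b_i}\int_0^1q(t)\Big(\int_0^t\ell_i\Big)dt=\frac1{b_i}\int_0^1\ell_i(t)\Big(\int_t^1q\Big)dt=\int_{c_i}^1q.\tag{2.8}$$

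### 2.2. Error estimates

**Theorem 2.1.** *Assume (H1), (H2) and $x_0-x(t_0)=O(h^{s+1})$. For small $h$, the scheme (2.2) has a locally unique solution with*

$$x_{ki}-x(t_{ki})=O(h^{s+1}),\qquad h_k\big(z_{ki}-z(t_{ki})\big)=O(h^{s+1}),\tag{2.9}$$

*and (2.5) is uniquely solvable for every $\lambda_K$. If $(\lambda,\mu)$ solves the adjoint DAEs and $\lambda_K-\lambda(t_f)=O(h^s)$, then*

$$\lambda_k-\lambda(t_k)=O(h^s),\qquad \lambda_{ki}-\lambda(t_{ki})=O(h^s),\tag{2.10}$$

$$h_k\big(\mu_k-\mu(t_k^+)\big)=O(h^s),\qquad h_k\big(\mu_{ki}-\mu(t_{ki})\big)=O(h^s),\tag{2.11}$$

$$G_n^h-G_n=O(h^s).\tag{2.12}$$

*The condition on $\lambda_K$ holds when $\lambda(t_f)$ is given by (1.4) and $\lambda_K$ by the same equations evaluated at $x_K$.*

For the proof we regard the final update of a step as stage $s+1$. Consider the following linear system, for $k=0,\dots,K-1$, with $e_{k+1}=e_{k,s+1}$:

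$$\begin{aligned}
e_{ki}&=e_k+\sum_j\alpha_{ij}\big(M_{kj}e_{kj}+N_{kj}w_{kj}\big)+\sigma_{ki},&&1\le i\le s+1,\\
L_{ki}e_{ki}&=\theta_{ki},&&1\le i\le s.
\end{aligned}\tag{2.13}$$

**Lemma 2.2.** *Let $Kh\le C_0$, and suppose that:*

1. *the fixed matrix $(\alpha_{ij})_{i,j\le s}$ is invertible, and $\alpha_{s+1,j}=\sum_i\gamma_i\alpha_{ij}$ with $\sum_i\gamma_i=1$;*
2. *there are matrices $L_k,N_k$, $0\le k\le K$, such that $L_k$, $N_k$, $(L_kN_k)^{-1}$ are $O(1)$, while $M_{ki}$, $L_{ki}-L_k$, $N_{ki}-N_k$, $L_{k+1}-L_k$, $N_{k+1}-N_k$ are $O(h)$.*

*Then, for small $h$ and any $e_0,\sigma,\theta$, the system (2.13) has a unique solution. All $e_{ki}$ and $w_{ki}$ are $O(\delta)$, where*

$$\delta=|e_0|+\max_{k,\;i\le s}\big(|\sigma_{ki}|+|\theta_{ki}|+h^{-1}|\sigma_{k,s+1}|\big).$$

*Proof.* The system is square, so it suffices to prove the bound for an arbitrary solution. Put

$$E_k=\max_{i\le s}(|e_{ki}|+|w_{ki}|),\qquad v_{ki}=\sum_j\alpha_{ij}w_{kj},\qquad P_k=I-N_k(L_kN_k)^{-1}L_k.$$

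Freezing the coefficients in (2.13) gives

$$e_{ki}=e_k+N_kv_{ki}+\sigma_{ki}+O(hE_k),\qquad i\le s+1,\tag{2.14}$$

and $L_ke_{ki}=O(hE_k+\delta)$ for $i\le s$. Multiplying (2.14) by $L_k$, we obtain for $i\le s$

$$v_{ki}=-(L_kN_k)^{-1}L_ke_k+O(hE_k+\delta).\tag{2.15}$$

By assumption 1, this holds also for $v_{k,s+1}=\sum_i\gamma_iv_{ki}$. Substitution into (2.14) yields

$$e_{ki}=P_ke_k+O(hE_k+\delta),\qquad i\le s+1.\tag{2.16}$$

The $w_{kj}$ are fixed linear combinations of $v_{k1},\dots,v_{ks}$. So (2.15) and (2.16) give $E_k=O(|e_k|+hE_k+\delta)$, and hence $E_k=O(|e_k|+\delta)$ for small $h$.

Now multiply (2.14) with $i=s+1$ by $P_k$. Since $P_kN_k=0$, $P_{k+1}-P_k=O(h)$ and $|\sigma_{k,s+1}|\le h\delta$, we get

$$P_{k+1}e_{k+1}=P_ke_k+O(h|e_k|+h\delta).$$

Sum this over the steps and insert the result into (2.16) with $i=s+1$. This gives $|e_{k+1}|\le C\big(\delta+h\sum_{l\le k}|e_l|\big)$. The discrete Gronwall inequality and $Kh\le C_0$ imply $e_k=O(\delta)$, and therefore $E_k=O(\delta)$. ∎

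*Proof of Theorem 2.1.* In both applications of the lemma, $\alpha_{s+1,j}=b_j$.

*State variables.* Put $c_{s+1}=1$ and $x_{k,s+1}=x_{k+1}$, and take the unknowns

$$e_{ki}=x_{ki}-x(t_{ki}),\qquad w_{ki}=h_k\big(z_{ki}-z(t_{ki})\big).$$

Let $\alpha_{ij}=a_{ij}$, so that assumption 1 holds with $\gamma=(0,\dots,0,1)$. Let $M_{ki},N_{ki},L_{ki}$ be the values of $h_kf_x,B,g_x$ on the exact solution at $t_{ki}$. Assumption 2 holds with $N_k=B(x(t_k))$ and $L_k=g_x(x(t_k))$.

The scheme (2.2) is now (2.13) with $\sigma_{ki}=d_{ki}+\sum_j\alpha_{ij}\rho_{kj}$, where, writing $x,z$ for the exact values at $t_{ki}$,

$$\begin{aligned}
d_{ki}&=x(t_k)+h_k\sum_j\alpha_{ij}x'(t_{kj})-x(t_{ki}),\\
\rho_{ki}&=h_k\big[f(x+e_{ki},z,u_k)-f(x,z,u_k)\big]-M_{ki}e_{ki}+\big[B(x+e_{ki})-B(x)\big]w_{ki},\\
\theta_{ki}&=g(x)+g_x(x)e_{ki}-g(x+e_{ki}).
\end{aligned}$$

Every row of $\alpha$ integrates polynomials of degree $s-1$ exactly, and the last row also those of degree $s\le2s-2$. Thus $d_{ki}=O(h^{s+1})$ and $d_{k,s+1}=O(h^{s+2})$.

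As functions of $(e,w)$, the remainders $\rho$ and $\theta$ vanish at the origin together with their first derivatives, and their second derivatives are bounded. On the ball of radius $\varepsilon h$ in the maximum norm, their Lipschitz constants are therefore $O(\varepsilon h)$.

Let $T(e,w)$ be the solution of the linear system (2.13) with the remainders evaluated at $(e,w)$. By Lemma 2.2, $T(0)=O(h^{s+1})$, and $T$ has Lipschitz constant $O(\varepsilon)$ on the ball. Fix $\varepsilon$ so that this constant is at most $1/2$. For small $h$, the map $T$ is then a contraction of the ball into itself. Its unique fixed point has norm at most $2|T(0)|$, which proves (2.9).

Since $x_K=x_{K-1,s}$ and (1.4) defines a $C^1$ function of the terminal state, the last assertion of the theorem follows too.

*Adjoint variables.* With the steps taken in reverse order, (2.5) is the system (2.13) for $\lambda_{ki}$ and $h_k\mu_{ki}$, with $\sigma=0$, $\theta=0$ and

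$$\alpha_{ij}=\bar a_{ij},\qquad M_{ki}=h_kf_x^T(x_{ki},z_{ki},u_k),\qquad N_{ki}=g_x^T(x_{ki}),\qquad L_{ki}=B^T(x_{ki}).$$

Assumption 1 is (2.7). Because $f_x$ is affine in $z$, (2.9) shows that these three matrices differ by $O(h^{s+1})$ from their values on the exact solution. So assumption 2 holds with the exact values of $g_x^T$ and $B^T$ at the mesh points, and (2.5) is uniquely solvable.

Insert the exact values of $\lambda$ and $h_k\mu$ into this system. If the matrices were evaluated on the exact solution, Taylor's formula would give residuals

- $O(h^s)$ in the stage equations, by (2.8);
- $O(h^{s+1})$ in the final update, by the exactness of the quadrature;
- zero in the constraints.

Using the actual matrices adds $O(h^{s+1})$ to each residual. The differences between the discrete and exact values therefore satisfy (2.13) with $\delta=O(h^s)$. Lemma 2.2 gives (2.10) and the second estimate in (2.11).

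For a polynomial $p$ of degree at most $s-1$, (2.7) and (2.8) give

$$\sum_i\bar\gamma_ip(c_i)=\sum_i\bar\gamma_i\Big(p(1)-\sum_j\bar a_{ij}p'(c_j)\Big)=p(1)-\sum_jb_jp'(c_j)=p(0).$$

Hence $\sum_i\bar\gamma_i\mu(t_{ki})=\mu(t_k^+)+O(h^s)$, and the first estimate in (2.11) follows from the second.

*Reduced gradients.* By (2.9) and (2.10), replacing the stages in (2.6) by the exact values changes the sum by $O(h^s)$. What remains is the composite Radau quadrature for (1.6), whose error is $O(h^s)$ as well. ∎

Table 1 compares the resulting orders.

**Table 1.** Orders of convergence on quasi-uniform meshes.

| | stages of $x$ | stages of $z$ | $\lambda$ | $\mu$ | gradient |
|---|---|---|---|---|---|
| [10], $s=3$ | 4 | 3 | 2 | 2 | 2 |
| Theorem 2.1, $s=3$ | 4 | 3 | 3 | 2 | 3 |
| Theorem 2.1, $s\ge2$ | $s+1$ | $s$ | $s$ | $s-1$ | $s$ |

## 3. Convergence of the jumps of adjoint variables

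We return to (1.1)–(1.2), with $g$ scalar. The scheme starts from $x_0=x(t_0)$ and changes from the ODEs to the DAEs at a mesh point $t_\kappa$. The terminal adjoint values are given by (1.4). The discrete jump conditions [10, (3.5c)–(3.5d)] are

$$\lambda_\kappa^-=\lambda_\kappa^+-\pi_\kappa g_x^T(x_\kappa),\qquad H_{\kappa-1}=H_\kappa,\qquad\text{where } H_k=-R_k^TF_h.\tag{3.1}$$

Here $F_h$ is the derivative with respect to the step size, and $R_{\kappa-1}$ is computed from $\lambda_\kappa^-$.

As an alternative to $\pi_\kappa$, [10] proposes an explicit formula. With its sign matched to (1.5), it is

$$\hat\pi=\frac{(\lambda_\kappa^+)^T\big(f^1(x_\kappa,u_{\kappa-1})-f^2(x_\kappa,z_\kappa,u_\kappa)\big)}{g_x(x_\kappa)f^1(x_\kappa,u_{\kappa-1})}.\tag{3.2}$$

We allow any bounded starting value $z_\kappa$, and we use $u_\kappa$ in $f^2$ to cover a control which jumps at $t_\kappa$. For $s=3$, the results of [10] are $\pi_\kappa\to\pi$, without a rate, and $\hat\pi-\pi=O(h^2)$.

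**(H3)** We have $t_0<\tau<t_f$, $g_x(x(\tau))f^1_-\ne0$ and $t_\kappa-\tau=O(h^{s+1})$. If $u$ jumps at $\tau$, then $t_\kappa=\tau$.

Transversality is also assumed in [10], and for $s=3$ the accuracy $O(h^4)$ is that of the switching point location in [10, Section 4]. The last condition is not stated there. Without it, both steps adjacent to $t_\kappa$ could use the same control value, whereas (1.5) would involve two.

If $t_\kappa\ne\tau$, the control is constant near $\tau$. We then continue each arc, with its adjoint variables, slightly beyond $\tau$ as a solution of its own equations. Errors are measured against these continued arcs.

**Theorem 3.1.** *Assume (H1) for both arcs, (H2) and (H3). For small $h$, the conditions (3.1) determine $\pi_\kappa$ uniquely, and*

$$\pi_\kappa-\pi=O(h^s),\qquad \hat\pi-\pi=O(h^s).$$

*With either choice of the jump, (2.9)–(2.11) hold on both arcs, and (2.12) holds for the gradient (1.6) of the hybrid system.*

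*Proof.* The constants in the proof of Theorem 2.1 depend only on $s$, $C_0$, and bounds for the data, the exact solutions and the starting errors. They are therefore uniform in $t_\kappa$.

On $[t_0,t_\kappa]$ that theorem gives $x_\kappa=x(\tau)+O(h^{s+1})$. Hence it applies on $[t_\kappa,t_f]$ as well, and gives $\lambda_\kappa^+=\lambda(\tau^+)+O(h^s)$. This proves the estimate for $\hat\pi$, because $z_\kappa$ enters (3.2) only through its product with $B^T(x_\kappa)\lambda_\kappa^+=O(h^s)$.

The vector $h_kF_h$ consists exactly of the terms of $F$ which contain $f$. So (2.4) shows that

$$H_k=\sum_ib_i\lambda_{ki}^Tf_{ki}.\tag{3.3}$$

The variables $z_{ki}$ drop out of this sum, since $B^T(x_{ki})\lambda_{ki}=0$. Its continuous counterpart $\lambda^Tf$ is constant on each arc wherever $u$ is constant, because

$$(\lambda^Tf)'=-(\lambda^Tf_x+\mu^Tg_x)f+\lambda^T(f_xf+Bz')=-\mu^Tg_xx'=0.$$

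Thus (2.9), (2.10) and $\sum_ib_i=1$ give $H_\kappa=\lambda(\tau^+)^Tf^2_++O(h^s)$.

On the ODE arc, $H_{\kappa-1}$ is a linear function of $\lambda_\kappa^-$, say $\tilde f^T\lambda_\kappa^-$. Apply the same argument on this arc, with $\lambda_\kappa^-$ and $\lambda(\tau^-)$ both replaced by a coordinate vector. It gives $\tilde f=f^1_-+O(h^s)$. By transversality, $g_x(x_\kappa)\tilde f$ is bounded away from zero, and (3.1) has the unique solution

$$\pi_\kappa=\frac{\tilde f^T\lambda_\kappa^+-H_\kappa}{g_x(x_\kappa)\tilde f}=\pi+O(h^s).$$

With either jump we now have $\lambda_\kappa^-=\lambda(\tau^-)+O(h^s)$. So the adjoint and gradient estimates of Theorem 2.1 hold on $[t_0,t_\kappa]$ too. Finally, moving the boundary between the arcs from $t_\kappa$ to $\tau$ changes the integral (1.6) by $O(h^{s+1})$. ∎

## 4. Conclusions

Under (H1)–(H3), the convergence of the states, the adjoint variables, their jump and the reduced gradients all follow from Lemma 2.2. The lemma also explains the gain of one order over [10]. Only the residual of the final update accumulates over the steps, and the error in $z$ reaches that residual multiplied by the step size. Identity (3.3) shows in addition that the jump defined by the discrete adjoint equations already has order 3 for the three-stage scheme, so it need not be replaced by (3.2) to attain that order.

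As in the jump analysis of [10], we have considered a single entry into the sliding mode. We do not claim that the orders are the best possible.

## References

[1] U. M. Ascher and L. R. Petzold, *Projected implicit Runge–Kutta methods for differential-algebraic equations*, SIAM J. Numer. Anal., 28 (1991), pp. 1097–1120.

[2] W. W. Hager, *Runge–Kutta methods in optimal control and the transformed adjoint system*, Numer. Math., 87 (2000), pp. 247–282.

[3] E. Hairer, Ch. Lubich and M. Roche, *The Numerical Solution of Differential-Algebraic Systems by Runge–Kutta Methods*, Lecture Notes in Math. 1409, Springer, 1989.

[4] E. Hairer and G. Wanner, *Solving Ordinary Differential Equations II*, 2nd ed., Springer, 1996.

[5] H. B. Keller, *Approximation methods for nonlinear problems with application to two-point boundary value problems*, Math. Comp., 29 (1975), pp. 464–474.

[6] B. Martens and M. Gerdts, *Convergence analysis for approximations of optimal control problems subject to higher index differential-algebraic equations and mixed control-state constraints*, SIAM J. Control Optim., 58 (2020), pp. 1–33.

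[7] A. Nurkanović, M. Sperl, S. Albrecht and M. Diehl, *Finite elements with switch detection for direct optimal control of nonsmooth systems*, arXiv:2205.05337, 2022.

[8] R. Pytlak and D. Suski, *Algorithms for optimal control of hybrid systems with sliding motion*, arXiv:2101.04754, 2021.

[9] R. Pytlak and D. Suski, *Numerical procedure for optimal control of hybrid systems with sliding modes, Part I*, arXiv:2101.05829, 2021.

[10] R. Pytlak and D. Suski, *Numerical procedure for optimal control of hybrid systems with sliding modes, Part II*, arXiv:2101.07861, 2021.

[11] J. M. Sanz-Serna, *Symplectic Runge–Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more*, SIAM Rev., 58 (2016), pp. 3–33.
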